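# Minimax Regret in Zero-Sum Games Under Delayed Feedback: Randomization Saves a Factor of log D

Claude

*Autonomous unpublished manuscript*

## Abstract

When both players of a zero-sum game use optimistic online learning, their regrets stay bounded over time. Zhuang, Tsuchiya, and Ito (2026) extended this guarantee to feedback delayed by $D$ rounds. For games with $m$ actions per player, they proved an upper bound of $O((D+1)\log m)$ and a lower bound of $\Omega(D+1)$. This paper shows that neither bound is tight in general. For all $D\ge1$, $m\ge2$, and horizons $T$, the minimax expected regret is
$$\Theta\left(\min\left\{T,\ (D+1)\left(1+\frac{\log m}{\log(D+1)}\right)\right\}\right).$$
The upper bound is attained by a randomized, strongly uncoupled dynamic that does not know $T$, and it also holds with high probability. The lower bound holds even if the players share their feedback and their randomness. Randomization is necessary: every deterministic dynamic can be forced to incur regret $\Omega(D\log(m/D))$. For example, when $D\approx\sqrt m$, the optimal regret is $\Theta(D\log m)$ for deterministic dynamics and $\Theta(D)$ for randomized ones.

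## 1 INTRODUCTION

No-regret learning lets two players approach an equilibrium of a zero-sum game without knowing its payoff matrix (Freund and Schapire, 1999). If both use optimistic Hedge in a game with $m$ actions each, their regrets are $O(\log m)$ at every horizon (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Tsuchiya (2026) recently proved that no deterministic dynamic improves on this order.

These results assume immediate feedback. Fujimoto et al. (2025) considered a fixed delay of $D$ rounds and obtained social regret quadratic in $D$. Zhuang et al. (2026) interleaved $D+1$ copies of optimistic Hedge to obtain individual regret $O((D+1)\log m)$, and proved a lower bound of $\Omega(D+1)$. Esposito et al. (2026) extended the upper bound to unknown, time-varying delays. For matrix games with a fixed delay, their bound is again $O((D+1)\log m)$.

Each of the factors $D+1$ and $\log m$ thus has its own lower bound, which suggests that their product might be optimal. However, the players can try $D+1$ different strategies while they wait for the first observation. Interleaved copies of a deterministic algorithm make no use of this, since all copies follow the same trajectory in self-play. This paper determines how much the waiting rounds are worth.

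**Table 1:** Bounds on the larger individual regret in $m\times m$ games, for sufficiently large $T$. Here $K=D+1$.

| References | Dynamics | Upper bound | Lower bound |
|---|---|---|---|
| Fujimoto et al. (2025) | deterministic | $\widetilde O(K^2)$ (social regret) | – |
| Zhuang et al. (2026) | deterministic (upper), any (lower) | $O(K\log m)$ | $\Omega(K)$ |
| Esposito et al. (2026) | deterministic | $O(K\log m)$ | – |
| Tsuchiya (2026), no delay | deterministic | $O(\log m)$ | $\Omega(\log m)$ |
| **This work (Theorems 3, 7)** | randomized | $O\big(K+K\frac{\log m}{\log K}\big)$ | $\Omega\big(K+K\frac{\log m}{\log K}\big)$ |
| **This work (Theorem 12)** | deterministic | – | $\Omega(K\log(m/K))$ |

### Contributions of This Paper

We first give a dynamic with individual regret $O\big((D+1)(1+\log m/\log(D+1))\big)$. During the waiting rounds, each player mixes $D+1$ randomly sampled actions into its strategy with a small weight. The feedback reveals the same sampled subgame to both players. Solving this subgame yields a prediction accurate enough to support a learning rate of order $\log D$, where optimistic Hedge uses a constant. In particular, the regret is $O(D)$ whenever $m$ is polynomial in $D$.

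We then prove a matching lower bound for all randomized dynamics. The difficulty is that feedback is exact, so a single generic strategy identifies a matrix from any finite family. Our hard instance hides a random path of a tree in bounded continuous noise at every scale. The players can advance only $O(\log(D+1))$ levels per $D+1$ rounds on average.

Finally, we show that for deterministic dynamics the bound of Zhuang et al. (2026) is optimal whenever $D+1\le m^{1-\gamma}$ for a constant $\gamma>0$. In that range, randomization gains exactly a factor of order $\log(D+1)$.

Several ingredients come from earlier work. The outer loop is mirror-prox (Nemirovski, 2004), and Carmon et al. (2019) combined it with sampled, variance-reduced proximal steps. Reusing samples from the current weights to save a logarithmic factor in rounds is an idea from parallel boosting (Lyu et al., 2024; da Cunha et al., 2024). Tsuchiya (2026) probes actions through small mixtures, and our deterministic lower bound adapts his construction to batches of rounds. Appendix A gives further comparisons.

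## 2 PRELIMINARIES

This section defines the game and the classes of dynamics, and records two tools.

**Notation** Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex, and let $e_i$ be a standard basis vector. For a full-support $p\in\Delta_n$ and $f\in\mathbb R^n$, define $p[f]\in\Delta_n$ by $p[f](i)\propto p(i)e^{f(i)}$. We write $\mathrm{Var}_p(f)$ for the variance of $f(i)$ under $i\sim p$, and $\mathrm{osc}(f)=\max_if(i)-\min_if(i)$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. Throughout, $D\ge1$ and
$$K=D+1.$$

### 2.1 Two-Player Zero-Sum Games under Delayed Feedback

The payoff matrix $A\in[-1,1]^{m_x\times m_y}$ is unknown, with $m_x,m_y\ge2$. In round $t$, the players choose $x^t\in\Delta_{m_x}$ and $y^t\in\Delta_{m_y}$. At the end of round $t+D$, the $x$-player receives $g^t=Ay^t$ and the $y$-player receives $\ell^t=A^\top x^t$. Their regrets are
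$$\mathsf{Reg}_x^T=\max_{x^*\in\Delta_{m_x}}\sum_{t=1}^T\langle x^*-x^t,g^t\rangle,\qquad \mathsf{Reg}_y^T=\max_{y^*\in\Delta_{m_y}}\sum_{t=1}^T\langle y^t-y^*,\ell^t\rangle .$$
Each is at most $2T$. The social regret is
$$\mathsf{Reg}_x^T+\mathsf{Reg}_y^T=\max_{x^*,y^*}\sum_{t=1}^T\big(\langle x^*,Ay^t\rangle-\langle x^t,Ay^*\rangle\big).\tag{1}$$
It is nonnegative, since every summand is nonnegative when $(x^*,y^*)$ is a Nash equilibrium. Divided by $T$, it is the duality gap of the average strategies.

### 2.2 Learning Dynamics

In a general *learning dynamic*, $(x^t,y^t)$ is a measurable function of $(g^s,\ell^s)_{s\le t-K}$ and of a random seed independent of $A$. This function may depend on $m_x,m_y,D$, and $T$. The dynamic is *deterministic* if it uses no seed. It is *strongly uncoupled* if each player uses only $D$, its own number of actions, its own feedback, and private randomness. Our upper bound is strongly uncoupled, whereas our lower bounds allow the players to share everything.

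### 2.3 Optimistic Hedge and Exponential Weights

For delays below an absolute constant, we use the existing bound.

**Lemma 1** (Zhuang et al., 2026, Theorem 2). *Suppose each player interleaves $K$ copies of optimistic Hedge with learning rate $1/4$. Then for all $T\ge K$,*
$$\mathsf{Reg}_x^T\le K\left(\tfrac43\log(m_xm_y)+4\log m_x+1\right),$$
*and the symmetric bound holds for the $y$-player.*

For larger delays, we compare divergences with variances. The ratio $p[f]/p$ lies between $e^{-\mathrm{osc}(f)}$ and $e^{\mathrm{osc}(f)}$, which leads to the following standard estimate, proved in Appendix B.1.

**Lemma 2.** *If $\mathrm{osc}(f),\mathrm{osc}(f')\le\beta$, then*
$$\tfrac12e^{-\beta}\,\mathrm{Var}_p(f-f')\le\mathrm{KL}(p[f]\,\|\,p[f'])\le\tfrac12e^{\beta}\,\mathrm{Var}_p(f-f').$$

We also use Pinsker's inequality $\|p-p'\|_1^2\le2\mathrm{KL}(p\|p')$, the bound $\|Aw\|_\infty\le\|w\|_1$, and
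$$(a-b)(\log a-\log b)\ge(a-b)^2/c\qquad\text{for }a,b\in(0,c].\tag{2}$$

## 3 REGRET UPPER BOUNDS

This section presents the dynamic, bounds its regret, and adds a safeguard against an arbitrary opponent.

### 3.1 Proposed Learning Dynamic

If $K<e^{45}$, the players use the dynamic of Lemma 1. Otherwise, they use Algorithm 1 below with learning rate
$$\eta=\frac{\log K}{45}\ge1 .$$
We have not optimized these constants.

The algorithm is built on a *sampled step*, which maps a full-support pair $(p,q)$ to a new pair $(x,y)$. Draw $i_1,\dots,i_K\sim p$ and $j_1,\dots,j_K\sim q$, all independently. For $u,v\in\Delta_K$, define the signed vectors
$$\widehat x(u)=p+\sum_{a=1}^K\Big(u(a)-\frac1K\Big)e_{i_a},\qquad\widehat y(v)=q+\sum_{b=1}^K\Big(v(b)-\frac1K\Big)e_{j_b},$$
whose $\ell_1$-norms are at most $3$. Let $(u,v)$ be the saddle point of
$$\max_{u\in\Delta_K}\min_{v\in\Delta_K}\ \eta\langle\widehat x(u),A\widehat y(v)\rangle-\sum_au(a)\log u(a)+\sum_bv(b)\log v(b).\tag{3}$$
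It exists and is unique because the objective is continuous, strictly concave in $u$, and strictly convex in $v$. The output of the step is
$$x=p[\eta\widehat g],\quad y=q[-\eta\widehat\ell],\qquad\text{where }\widehat g=A\widehat y(v),\quad\widehat\ell=A^\top\widehat x(u).\tag{4}$$

The step requires no communication. If the $x$-player knows the vectors $Aq,Ae_{j_1},\dots,Ae_{j_K}$, then it knows both maps $\widehat x(\cdot)$ and $A\widehat y(\cdot)$. It can therefore solve (3) and compute $x$. The $y$-player solves the same problem from $A^\top p,A^\top e_{i_1},\dots,A^\top e_{i_K}$.

---

**Algorithm 1** Sampled mirror-prox under delayed feedback

(For the $x$-player. The $y$-player is symmetric, with update $q_{k+1}=q_k[-\eta A^\top x_k]$.)

Let $x_0$ and $p_1$ be uniform. For epochs $k=0,1,2,\dots$ of $3K$ rounds each, set $\gamma_k=\frac1{(k+1)(k+2)}$ and do the following.

1. Play $x_k$ for $K$ rounds. The vector $Ay_k$ arrives at the end of these rounds.
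2. If $k\ge1$, set $p_{k+1}=p_k[\eta Ay_k]$. In every epoch, draw $i_1,\dots,i_K\sim p_{k+1}$.
3. In the next $K+1$ rounds, play $(1-\gamma_k)x_k+\gamma_kw$ for $w=p_{k+1},e_{i_1},\dots,e_{i_K}$, in this order.
4. Play $x_k$ for $D$ more rounds, by which time all feedback from Step 3 has arrived.
5. For each round $t$ of Step 3, compute $(g^t-(1-\gamma_k)Ay_k)/\gamma_k$. This gives $Aq_{k+1},Ae_{j_1},\dots,Ae_{j_K}$.
6. Compute $x_{k+1}$ by (3) and (4) with $(p,q)=(p_{k+1},q_{k+1})$.

---

### 3.2 Individual and Social Regret Upper Bounds

**Theorem 3.** *Suppose both players follow the dynamic of Section 3.1. For every $A$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$\max\{\mathsf{Reg}_x^T,\mathsf{Reg}_y^T\}\le(D+1)\left(\frac{270\log(m_xm_y)}{\log(D+1)}+30+168\log\frac1\delta\right).$$
*Consequently,*
$$\mathbb E\Big[\sup_{T\ge1}\max\{\mathsf{Reg}_x^T,\mathsf{Reg}_y^T\}\Big]\le(D+1)\left(\frac{270\log(m_xm_y)}{\log(D+1)}+198\right).$$

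The social regret is at most twice these bounds. The order of the expected regret improves on Lemma 1 by the factor $\min\{\log(D+1),\log(m_xm_y)\}$. By (1), the rate of convergence to a Nash equilibrium improves by the same factor.

### 3.3 Proof of Theorem 3

The main lemma bounds the prediction error of a sampled step by a fraction of the distance that the step moves. The bound has no additive term, so sampling errors do not accumulate over time.

**Lemma 4.** *Let $\eta\ge1$ and $K\ge e^{45\eta}$. Fix $(p,q)$ and let $(x,y)$ be the output of the sampled step. Put $p^+=p[\eta Ay]$, $q^+=q[-\eta A^\top x]$, and*
$$P=\mathrm{KL}(x\|p^+)+\mathrm{KL}(y\|q^+),\qquad N=\mathrm{KL}(x\|p)+\mathrm{KL}(y\|q).$$
*Then $\mathbb E[P]\le\mathbb E[N]/4$. Moreover, $P\le16\eta$ and $N\le12\eta$ always hold.*

*Proof.* Since $\|\widehat g\|_\infty\le3$, we have $\mathrm{osc}(\eta\widehat g)\le6\eta$. Also, $x=p^+[\eta(\widehat g-Ay)]$, where the exponent has oscillation at most $8\eta$. The same holds for $y$. The deterministic bounds follow from $\mathrm{KL}(p[f]\|p)\le\mathrm{osc}(f)$.

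For the expectation, we compare all errors with the nonrandom quantity $r\ge0$ given by
$$r^2=\mathrm{Var}_p(Aq)+\mathrm{Var}_q(A^\top p).$$

*Step 1: the exact proximal point.* Let $(x^\circ,y^\circ)$ be the saddle point of $\eta\langle x',Ay'\rangle-\mathrm{KL}(x'\|p)+\mathrm{KL}(y'\|q)$. Then $x^\circ=p[\eta Ay^\circ]$ and $y^\circ=q[-\eta A^\top x^\circ]$. The densities $\varphi=x^\circ/p$ and $\psi=y^\circ/q$ have mean one and are at most $e^{2\eta}$. Put $\chi^2=\mathrm{Var}_p(\varphi)+\mathrm{Var}_q(\psi)$. By (2) and the Cauchy–Schwarz inequality,
$$\begin{aligned}e^{-2\eta}\chi^2&\le\langle x^\circ-p,\log\varphi\rangle+\langle y^\circ-q,\log\psi\rangle\\&=\eta\langle x^\circ-p,Ay^\circ\rangle-\eta\langle y^\circ-q,A^\top x^\circ\rangle\\&=\eta\langle x^\circ-p,Aq\rangle-\eta\langle y^\circ-q,A^\top p\rangle\le\eta\chi r.\end{aligned}$$
Hence
$$\chi\le\eta e^{2\eta}r.\tag{5}$$

*Step 2: sampling error at the exact point.* Define $u^\circ,v^\circ\in\Delta_K$ by $u^\circ(a)\propto\varphi(i_a)$ and $v^\circ(b)\propto\psi(j_b)$. Let
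$$\xi=A(\widehat y(v^\circ)-y^\circ),\qquad\zeta=A^\top(\widehat x(u^\circ)-x^\circ).$$
With $\bar\psi=\frac1K\sum_b\psi(j_b)$, we have $v^\circ(b)-\frac1K=\frac{\psi(j_b)-1}K+(1-\bar\psi)v^\circ(b)$. Therefore
$$\xi(i)=\Big(\frac1K\sum_b(\psi(j_b)-1)A(i,j_b)-\mathbb E_{j\sim q}[(\psi(j)-1)A(i,j)]\Big)+(1-\bar\psi)\sum_bv^\circ(b)A(i,j_b).$$
The first term is a centered average of independent variables, and the second is at most $|1-\bar\psi|$ in absolute value. Each has second moment at most $\mathrm{Var}_q(\psi)/K$. The same argument applies to $\zeta$, so for all fixed $i$ and $j$,
$$\mathbb E[\xi(i)^2]\le4\mathrm{Var}_q(\psi)/K,\qquad\mathbb E[\zeta(j)^2]\le4\mathrm{Var}_p(\varphi)/K.\tag{6}$$
The vector $\xi$ depends only on the column samples, and $\zeta$ only on the row samples. By independence,
$$\omega^2:=\frac1K\sum_a\xi(i_a)^2+\frac1K\sum_b\zeta(j_b)^2\quad\text{satisfies}\quad\mathbb E[\omega^2]\le\frac{4\chi^2}K.\tag{7}$$

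*Step 3: stability of the sampled game.* The optimality conditions of (3) are $u(a)\propto e^{\eta\widehat g(i_a)}$ and $v(b)\propto e^{-\eta\widehat\ell(j_b)}$. Thus all coordinates of $u,v,u^\circ,v^\circ$ are at most $e^{6\eta}/K$. By definition,
$$\widehat g-Ay^\circ=\xi+A(\widehat y(v)-\widehat y(v^\circ)),\qquad\widehat\ell-A^\top x^\circ=\zeta+A^\top(\widehat x(u)-\widehat x(u^\circ)).\tag{8}$$
Put $\kappa^2=K(\|u-u^\circ\|_2^2+\|v-v^\circ\|_2^2)$. By (2),
$$\begin{aligned}e^{-6\eta}\kappa^2&\le\langle u-u^\circ,\log u-\log u^\circ\rangle+\langle v-v^\circ,\log v-\log v^\circ\rangle\\&=\eta\sum_a(u-u^\circ)(a)\,(\widehat g-Ay^\circ)(i_a)-\eta\sum_b(v-v^\circ)(b)\,(\widehat\ell-A^\top x^\circ)(j_b)\\&=\eta\sum_a(u-u^\circ)(a)\,\xi(i_a)-\eta\sum_b(v-v^\circ)(b)\,\zeta(j_b)\le\eta\kappa\omega.\end{aligned}$$
The last equality uses (8): the term $\langle\widehat x(u)-\widehat x(u^\circ),A(\widehat y(v)-\widehat y(v^\circ))\rangle$ appears once with each sign. Hence $\kappa\le\eta e^{6\eta}\omega$.

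Let $\alpha^2=\mathrm{Var}_p(\widehat g-Ay^\circ)+\mathrm{Var}_q(\widehat\ell-A^\top x^\circ)$. Since $\|u-u^\circ\|_1^2+\|v-v^\circ\|_1^2\le\kappa^2$, the triangle inequality in (8) gives
$$\alpha\le\Big(\sum_ip(i)\xi(i)^2+\sum_jq(j)\zeta(j)^2\Big)^{1/2}+\kappa.$$
Together with (6) and (7), this yields
$$\sqrt{\mathbb E[\alpha^2]}\le(1+\eta e^{6\eta})\,\frac{2\chi}{\sqrt K}.\tag{9}$$

*Step 4: the prediction error.* Let $\rho^2=\mathrm{Var}_p(Ay-\widehat g)+\mathrm{Var}_q(A^\top x-\widehat\ell)$. Pinsker's inequality and Lemma 2 give
$$\|x-x^\circ\|_1^2+\|y-y^\circ\|_1^2\le\eta^2e^{6\eta}\alpha^2.$$
Writing $Ay-\widehat g=A(y-y^\circ)+(Ay^\circ-\widehat g)$, and likewise for the other player, we get $\rho\le(1+\eta e^{3\eta})\alpha$. Now use (5), (9), and $1+\eta\le2\eta\le e^\eta$:
$$\mathbb E[\rho^2]\le\Big((1+\eta e^{3\eta})(1+\eta e^{6\eta})\,2\eta e^{2\eta}\Big)^2\frac{r^2}K\le\frac{e^{28\eta}r^2}K\le e^{-17\eta}r^2.\tag{10}$$

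*Step 5: comparison with the movement.* Write $Aq=\widehat g+(Ay-\widehat g)+A(q-y)$, and likewise for $A^\top p$. The lower bound in Lemma 2 and Pinsker's inequality give
$$\begin{aligned}r^2&\le3\big(\mathrm{Var}_p(\widehat g)+\mathrm{Var}_q(\widehat\ell)\big)+3\rho^2+3\big(\|x-p\|_1^2+\|y-q\|_1^2\big)\\&\le6\eta^{-2}e^{6\eta}N+3\rho^2+6N\le3\rho^2+e^{9\eta}N.\end{aligned}$$
Take expectations and substitute into (10). Since $3e^{-17\eta}\le1/2$, we obtain $\mathbb E[\rho^2]\le2e^{-8\eta}\mathbb E[N]$. Finally, Lemma 2 gives $P\le\frac12\eta^2e^{6\eta}\rho^2$, so
$$\mathbb E[P]\le\eta^2e^{-2\eta}\,\mathbb E[N]\le\mathbb E[N]/4.\qquad\square$$

We next bound the regret of the strategies $(x_k,y_k)$, counting each epoch once. Write $\Lambda=\log(m_xm_y)$.

**Lemma 5.** *In Algorithm 1, with probability at least $1-\delta$, for all $n$, $x^*$, and $y^*$,*
$$\max\Big\{\sum_{k=1}^n\langle x^*-x_k,Ay_k\rangle,\ \sum_{k=1}^n\langle y_k-y^*,A^\top x_k\rangle\Big\}\le\frac{2\Lambda}\eta+56\log\frac1\delta.$$

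*Proof.* Let $P_k$ and $N_k$ be the quantities in Lemma 4 for the step from $(p_k,q_k)$ to $(x_k,y_k)$. For this step, $(p^+,q^+)=(p_{k+1},q_{k+1})$. The definition of $p_{k+1}$ gives the identity
$$\eta\langle x^*-x_k,Ay_k\rangle=\mathrm{KL}(x^*\|p_k)-\mathrm{KL}(x^*\|p_{k+1})+\mathrm{KL}(x_k\|p_{k+1})-\mathrm{KL}(x_k\|p_k).$$
Summing over $k$,
$$\eta\sum_{k=1}^n\langle x^*-x_k,Ay_k\rangle\le\log m_x+\sum_{k=1}^n\big(\mathrm{KL}(x_k\|p_{k+1})-\mathrm{KL}(x_k\|p_k)\big).\tag{11}$$
Add the corresponding inequality for the $y$-player, with $(x^*,y^*)$ a Nash equilibrium. The left-hand side is then nonnegative, so
$$\sum_{k=1}^n(N_k-P_k)\le\Lambda.\tag{12}$$

Let $Y_k=(2P_k-N_k)/\eta$, and let $\mathbb E_k$ denote expectation given the samples of the first $k-1$ steps. These samples determine $(p_k,q_k)$. By Lemma 4, $|Y_k|\le32$ and
$$\mathbb E_k[Y_k]\le-\frac{\mathbb E_k[N_k]}{2\eta},\qquad\mathbb E_k[Y_k^2]\le\frac{\mathbb E_k[64P_k+12N_k]}\eta\le\frac{28\,\mathbb E_k[N_k]}\eta.$$
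Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\mathbb E_k[e^{Y_k/56}]\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$,
$$\sum_{k=1}^n(2P_k-N_k)\le56\eta\log(1/\delta)\quad\text{for all }n.$$
Adding (12) gives $\sum_{k\le n}P_k\le\Lambda+56\eta\log(1/\delta)$. The right-hand side of (11) is at most $\Lambda+\sum_{k\le n}P_k$, and the same is true for the $y$-player. $\square$

*Proof of Theorem 3.* If $K<e^{45}$, Lemma 1 and the trivial bound for $T<K$ give regret at most $K(\frac{16}3\Lambda+2)\le K(240\Lambda/\log K+2)$.

Otherwise, every round $t$ of epoch $k$ has $\|x^t-x_k\|_1\le2\gamma_k$ and $\|y^t-y_k\|_1\le2\gamma_k$. Hence
$$\langle x^*-x^t,Ay^t\rangle\le\langle x^*-x_k,Ay_k\rangle+6\gamma_k.$$
Since $\sum_{k\ge0}\gamma_k=1$, these errors total at most $6\cdot3K$. Epoch $0$ and the last incomplete epoch each contribute at most $2\cdot3K$. On the event of Lemma 5, therefore,
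$$\mathsf{Reg}_x^T\le3K\Big(10+\frac{2\Lambda}\eta+56\log\frac1\delta\Big)\quad\text{for all }T,$$
and likewise for the $y$-player. Substituting $\eta=(\log K)/45$ proves the first claim. Integrating the tail bound proves the second. $\square$

### 3.4 Adversarial Robustness

A switching rule adds the usual worst-case guarantee, at the cost of a constant factor in self-play. The proof is in Appendix B.2.

**Corollary 6.** *Suppose both players know $T$ and $m=\max\{m_x,m_y\}$. There is a dynamic under which each player's regret is surely $O(\sqrt{(D+1)T\log m})$ against any opponent. If both players follow it, the bounds of Theorem 3 hold up to round $T$, multiplied by an absolute constant.*

## 4 REGRET LOWER BOUNDS

This section shows that Theorem 3 is optimal and that deterministic dynamics cannot attain it. Here $m=\min\{m_x,m_y\}$. We call rounds $(k-1)K+1,\dots,kK$ *block $k$*. The strategies in a block depend only on the seed and on feedback from earlier blocks.

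### 4.1 Randomized Learning Dynamics

**Theorem 7.** *For every $T\ge1$ and every learning dynamic, there is a payoff matrix $A\in[-1,1]^{m_x\times m_y}$ such that*
$$\mathbb E\big[\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\big]\ge\frac1{3000}\min\left\{T,\ (D+1)\left(1+\frac{\log m}{\log(D+1)}\right)\right\}.$$

Together with Theorem 3 and the trivial bound $2T$, this determines the minimax expectation of the social regret, and of the larger individual regret, whenever $\log m_x=\Theta(\log m_y)$. No such bound holds for the smaller individual regret. If one player never changes its strategy, the other can best respond from round $K+1$ onward.

### 4.2 Proof of Theorem 7

We extend the dynamic arbitrarily to rounds after $T$ and to feedback vectors outside the unit cube.

**The hard game** Let $H=\lfloor\log_{32}m\rfloor$, and suppose for now that $H\ge1$. Let $V$ be the vertex set of the complete $32$-ary tree of depth $H$, with graph distance $d$. Write $\nu\preceq\nu'$ if $\nu$ is an ancestor of $\nu'$ or equal to it.

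For each player, fix a surjection from its actions onto the leaves. Define $E_x\in\{0,1\}^{V\times m_x}$ by setting $E_x(\nu,i)=1$ exactly when $\nu\preceq$ the leaf of action $i$. Define $E_y$ in the same way. Thus $(E_xx)(\nu)$ is the mass that $x$ puts on the subtree of $\nu$.

Draw a uniformly random root-to-leaf path $s_0,\dots,s_H$, and set
$$B=\frac12\sum_{i=0}^{H-1}\big(e_{s_{i+1}}e_{s_i}^\top-e_{s_i}e_{s_{i+1}}^\top\big).$$
Fix a total order $<$ on $V$, and let $\sigma=2^{-11}$. Define a skew-symmetric noise matrix $Z$ by
$$Z(\nu,\nu')=\sigma\sum_{h=d(\nu,\nu')}^{4H}2^{-h}\,\mathrm{clip}_{8h}(G_{\nu,\nu',h})\qquad\text{for }\nu<\nu'.\tag{13}$$
Here the $G_{\nu,\nu',h}$ are standard Gaussians, independent of each other and of the path, and $\mathrm{clip}_a$ is the projection onto $[-a,a]$. The payoff matrix is
$$A=E_x^\top ME_y,\qquad M=B+Z.$$

**Lemma 8.** *Every realization of $A$ has entries in $[-1,1]$ and satisfies*
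$$\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\ge\frac14\sum_{t=1}^T\big(2-(E_xx^t)(s_H)-(E_yy^t)(s_H)\big).$$

*Proof.* Consider two actions with leaves $\alpha$ and $\beta$. Their payoff is $\sum_{\nu\preceq\alpha,\,\nu'\preceq\beta}M(\nu,\nu')$. If the leaves follow the random path exactly to depths $a$ and $b$, then $B$ contributes
$$\tfrac12\big(\min\{a,b+1\}-\min\{a+1,b\}\big)=\tfrac12\,\mathrm{sgn}(a-b).$$

In the contribution of $Z$, the terms for which both $\nu$ and $\nu'$ are common ancestors of $\alpha$ and $\beta$ cancel by skew-symmetry. In particular, the payoff is zero if $\alpha=\beta$. In each remaining pair, $\nu$, or $\nu'$, or both lie strictly below the lowest common ancestor. Each of these three cases contains at most $n$ pairs at distance $n$. For such a pair,
$$|Z(\nu,\nu')|\le8\sigma\sum_{h\ge n}h2^{-h}=16\sigma(n+1)2^{-n}.$$
The total noise is therefore at most $48\sigma\sum_{n\ge1}n(n+1)2^{-n}=384\sigma<1/4$ in absolute value.

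It follows that $A$ has entries in $[-1,1]$. A row with leaf $s_H$ has entry $0$ against that leaf and at least $1/4$ against every other leaf. A column with leaf $s_H$ has the corresponding entries $0$ and at most $-1/4$. Use this row and this column in (1). $\square$

**Measuring progress** Call $E_xx^t$ and $E_yy^t$ the *queries* of round $t$, and call $Mz$ the *answer* to a query $z$. The answers determine the feedback, because
$$g^t=E_x^\top M(E_yy^t),\qquad\ell^t=-E_y^\top M(E_xx^t).$$
Let $X_k\subseteq\mathbb R^V$ be the span of the queries in the first $k$ blocks, with $X_0=\{0\}$. Its dimension grows by at most $2K$ per block.

For a vertex $c$, let $W_c$ be the diagonal matrix with entries $2^{-d(\nu,c)}$. For a subspace $X$, let $\Pi$ be the orthogonal projection onto $W_cX$. Define the weighted leverage scores and their total over the subtree of $c$ by
$$\lambda_c(\nu;X)=\|\Pi e_\nu\|_2^2=\sup_{z\in X\setminus\{0\}}\frac{(W_cz)(\nu)^2}{\|W_cz\|_2^2},\qquad\mu_c(X)=\sum_{\nu\succeq c}\lambda_c(\nu;X),$$
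where the supremum is zero if $X=\{0\}$.

**Lemma 9.** *The following hold.*

1. *If $X\subseteq X'$, then $0\le\mu_c(X')-\mu_c(X)\le\dim X'-\dim X$.*
2. *Fix $X$, and let $c'$ be a uniformly random descendant of $c$ at distance $i$. Then $\mathbb E[\lambda_c(c';X)]\le32^{-i}\mu_c(X)$ and $\mathbb E[\mu_{c'}(X)]\le2^{-i}\mu_c(X)$.*
3. *If $c$ is a leaf and $X$ contains a query $z$ with $z(c)\ge1/2$, then $\mu_c(X)\ge3/16$.*

*Proof.* (1) Each score is nondecreasing in $X$, and the scores of all vertices sum to $\operatorname{tr}\Pi=\dim X$.

(2) There are $32^i$ choices of $c'$, which gives the first inequality. Replacing $c$ by $c'$ multiplies each diagonal weight by a factor in $[2^{-i},2^i]$. The supremum formula then gives $\lambda_{c'}(\nu;X)\le16^i\lambda_c(\nu;X)$. The subtrees of the different $c'$ are disjoint, so $\mathbb E[\mu_{c'}(X)]\le16^i32^{-i}\mu_c(X)$.

(3) On each level of the tree, the coordinates of $z$ are nonnegative and sum to one. A vertex of depth $i$ has distance at least $H-i$ from $c$. Hence $\|W_cz\|_2^2\le\sum_{i=0}^H4^{-(H-i)}\le4/3$, whereas $(W_cz)(c)^2\ge1/4$. $\square$

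We also need the standard divergence formula for adaptive Gaussian measurements. Its proof is in Appendix B.3.

**Lemma 10.** *Let $G\sim\mathcal N(\theta,I)$ in a Euclidean space. A deterministic procedure observes $\langle w,G\rangle$ for a bounded number of vectors $w$. It chooses each vector, and when to stop, from its previous observations. Let $Q_\theta$ be the law of the observations, and let $\Pi_U$ be the projection onto the span $U$ of the chosen vectors. Then $\mathrm{KL}(Q_0\|Q_\theta)=\frac12\mathbb E_{Q_0}\|\Pi_U\theta\|^2$.*

Set $\varepsilon=\sigma^2/32=2^{-27}$ and $L=\lceil\log_2K\rceil+33$. For $0\le j\le H-L$, define
$$\tau_j=\min\big(\{k\in[H]:\mu_{s_j}(X_k)>\varepsilon\}\cup\{H\}\big).$$
Call level $j$ *good* if $\mu_{s_l}(X_{\tau_j})\le\varepsilon$ for all $l$ with $j+L\le l\le H$. Informally, the block that first reaches a good level does not get $L$ levels beyond it.

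**Lemma 11.** *Each level $j\le H-L$ is good with probability at least $1/2$.*

*Proof.* Condition on the seed and on $c=s_j$. Write $W=W_c$ and $\tau=\tau_j$. We show that deleting the path below $c$ changes the law of the answers before block $\tau$ only slightly.

*Step 1: removing some of the clipping.* For each pair $\nu<\nu'$, call the term of (13) with $h=d(\nu,c)+d(\nu',c)$ *active*. This term exists because $d(\nu,\nu')\le h\le4H$. At most $(h+1)33^h\le66^h$ active terms have a given index $h$. The probability that clipping changes any active term is therefore at most
$$\sum_{h\ge1}66^h\cdot2e^{-32h^2}<\frac18.\tag{14}$$

Remove the clipping from the active terms, and condition on all the other Gaussians. The resulting matrix has the form
$$M_0+\sigma W(\Gamma+\Theta)W.$$
Here $M_0$ is fixed and contains the part of $B$ above $c$. The matrix $\Gamma$ is skew-symmetric with independent standard Gaussian entries above the diagonal, and
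$$\Theta=\sum_{i=0}^{H-j-1}\frac{4^i}\sigma\big(e_{s_{j+i+1}}e_{s_{j+i}}^\top-e_{s_{j+i}}e_{s_{j+i+1}}^\top\big).$$

Run the dynamic on this matrix. Stop once the queries of block $\tau$ have been chosen, before they are answered. This stopping rule depends only on $c$ and the earlier answers. Let $\mathbb P_1$ be the joint law of the path and the answers given. Let $\mathbb P_0$ be the same law when $\Theta$ is replaced by zero. The path and the answers determine $X_{\tau-1}$, $X_\tau$, and whether $j$ is good.

Under $\mathbb P_0$, the continuation $(s_l)_{l>j}$ is uniform and independent of $X_{\tau-1}$ and $X_\tau$. By the definition of $\tau$ and Lemma 9(1),
$$\mu_c(X_{\tau-1})\le\varepsilon,\qquad\mu_c(X_\tau)\le\varepsilon+2K\le3K.\tag{15}$$

*Step 2: the level is likely to be good under $\mathbb P_0$.* Markov's inequality, Lemma 9(2), and (15) give
$$\mathbb P_0(j\text{ is not good})\le\sum_{i\ge L}\frac{2^{-i}\cdot3K}\varepsilon=\frac{6K}{2^L\varepsilon}<\frac18.\tag{16}$$

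*Step 3: the two laws are close.* Give the skew-symmetric matrices the inner product $\frac12\operatorname{tr}(S^\top S')$, so that $\Gamma$ is a standard Gaussian vector. Observing the answer to $z$ is equivalent to observing $(\Gamma+\Theta)Wz$, which is a list of linear measurements of $\Gamma+\Theta$.

Let $U$ be the span of all these measurements, and let $\Pi$ be the projection onto $WX_{\tau-1}$. Then $U^\perp$ consists of the skew-symmetric matrices $S$ with $S\Pi=0$. In particular, it contains $(I-\Pi)\Theta(I-\Pi)$. Hence
$$\|\Pi_U\Theta\|^2\le\tfrac12\|\Theta-(I-\Pi)\Theta(I-\Pi)\|_F^2=\tfrac12\|\Theta\Pi\|_F^2+\tfrac12\|\Pi\Theta(I-\Pi)\|_F^2\le\|\Theta\Pi\|_F^2.$$
Each row of $\Theta$ has at most two nonzero entries, so
$$\|\Theta\Pi\|_F^2\le\frac2{\sigma^2}\sum_{i=0}^{H-j-1}16^i\big(\lambda_c(s_{j+i};X_{\tau-1})+\lambda_c(s_{j+i+1};X_{\tau-1})\big).$$
By Lemma 9(2) and (15), its expectation under $\mathbb P_0$ is at most
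$$\frac2{\sigma^2}\sum_{i\ge0}16^i\cdot2\cdot32^{-i}\varepsilon=\frac{8\varepsilon}{\sigma^2}=\frac14.$$
Apply Lemma 10 for each fixed path, and average over the path. This gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Combining this with (14) and (16), level $j$ fails to be good in the original game with probability at most $\frac18+\frac14+\frac18=\frac12$. $\square$

*Proof of Theorem 7.* Let $n_0=\lfloor H/L\rfloor$, and suppose first that $n_0\ge1$. Let $n$ be the number of good levels among $0,L,\dots,(n_0-1)L$. By Lemma 11, $\mathbb E[n]\ge n_0/2$.

Suppose $j<j'$ are two of these good levels and $\tau_j<H$. Since $j$ is good, Lemma 9(1) gives $\mu_{s_{j'}}(X_k)\le\varepsilon$ for all $k\le\tau_j$, and so $\tau_{j'}>\tau_j$. Thus either one of the good levels has $\tau_j=H\ge n$, or their times are distinct positive integers. In both cases, if $n\ge1$, some good level has $\tau_j\ge n$. It follows that
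$$\mu_{s_H}(X_n)\le\varepsilon<3/16,$$
which also holds trivially if $n=0$.

By Lemma 9(3), every query in the first $n$ blocks has $z(s_H)<1/2$. Lemma 8 now gives
$$\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\ge\frac14\min\{T,nK\}\ge\frac n{4n_0}\min\{T,n_0K\}.$$
The expectation is at least $\frac18\min\{T,n_0K\}$.

If $n_0=0$, we use a variant of the construction of Zhuang et al. (2026, Theorem 8). Let $w=\pm(e_1-e_2)$ with a uniformly random sign, and set $A(i,j)=(w(i)-w(j))/2$. The social regret is $\sum_t\big(1-\frac12\langle w,x^t\rangle-\frac12\langle w,y^t\rangle\big)$. Every term is nonnegative, and those with $t\le K$ have mean one. So the expectation is at least $\min\{T,K\}$.

In either case, some fixed matrix gives expected social regret at least $\frac18\min\{T,K\max\{1,n_0\}\}$. Since $L\le35\log_2K$,
$$n_0+1\ge\frac{H+1}L\ge\frac{\log m}{175\log K}.$$
Therefore $\max\{1,n_0\}\ge\frac{n_0+1}2\ge\frac1{352}\big(1+\frac{\log m}{\log K}\big)$. The theorem follows because $8\cdot352<3000$. $\square$

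### 4.3 Deterministic Learning Dynamics

Against a deterministic dynamic, the hidden part of the matrix can be made exactly orthogonal to the strategies played. This removes the factor $\log(D+1)$ from the denominator. The proof is in Appendix B.4.

**Theorem 12.** *Let $m\ge4(D+1)$. For every $T\ge1$ and every deterministic learning dynamic, there is a payoff matrix $A\in[-1,1]^{m_x\times m_y}$ such that*
$$\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\ge\frac13\min\left\{T,\ (D+1)\left\lfloor\log_4\frac m{D+1}\right\rfloor\right\}.$$

Consider square games with $D+1\le m^{1-\gamma}$ for a constant $\gamma>0$, and $T\ge(D+1)\log m$. By Theorem 12 and Lemma 1, the deterministic minimax regret is $\Theta((D+1)\log m)$. By Theorems 3 and 7, the randomized minimax regret is smaller by a factor of $\Theta(\log(D+1))$.

## 5 CONCLUSION

This paper determined the minimax regret of square zero-sum games under a fixed delay, up to absolute constants, jointly in the horizon, the delay, and the number of actions. Sampling actions during the waiting rounds divides the $\log m$ term by $\log(D+1)$. No dynamic gains more, and the gain requires randomization.

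The improvement concerns the order of the regret, and our constants are too large to suggest a benefit at practical delays. The dynamic also relies on the exact feedback of the model, since epoch $k$ decodes perturbations of size about $k^{-2}$. It remains open whether the same gain is possible under unknown, time-varying delays. The minimax rate is also open when $\log m_x$ and $\log m_y$ have different orders.

## A ADDITIONAL RELATED WORK

Without delay, Tsuchiya (2025) improves the regret of optimistic Hedge to $O(\sqrt{\log m_x\log m_y})$ when both action counts are known. Tsuchiya (2026) characterizes the deterministic minimax regret for all $m_x$ and $m_y$. Interleaving these dynamics can beat Theorem 3 in very unbalanced games, but gives $O((D+1)\log m)$ in square games.

Sampling rows and columns to solve matrix games goes back to Grigoriadis and Khachiyan (1995). Carmon et al. (2019) solve proximal subproblems by an inner loop whose samples depend on the inner iterates, with the aim of reducing running time. Under delayed feedback, all samples for a step must be drawn in advance. Lyu et al. (2024) and da Cunha et al. (2024) also sample in advance, but they have access to a weak learner and work with a fixed margin. Horizon-independent regret needs the relative error bound of Lemma 4. The passage from social to individual regret in Lemma 5 uses nonnegativity of the social regret, as Zhuang et al. (2026) do.

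Kornowski and Shamir (2025), Karmarkar et al. (2026), and Wu and Fang (2026) study how many matrix-vector products are needed to compute an equilibrium, as a function of the accuracy. Theorem 7 instead concerns the number of batches at constant accuracy, as a function of the dimension and the batch size. The telescoping signal $B$ is related to the constructions of Kornowski and Shamir (2025) and Tsuchiya (2026). Divergence calculations like Lemma 10 are standard in adaptive sensing (Arias-Castro et al., 2013).

## B OMITTED PROOFS

### B.1 Proof of Lemma 2

Let $f_t=f+t(f'-f)$ and $F(t)=\log\sum_ip(i)e^{f_t(i)}$. Then
$$\mathrm{KL}(p[f]\|p[f'])=F(1)-F(0)-F'(0)=\int_0^1(1-t)\,\mathrm{Var}_{p[f_t]}(f'-f)\,dt.$$
For $t\in[0,1]$ we have $\mathrm{osc}(f_t)\le\beta$, so $p[f_t]/p\in[e^{-\beta},e^\beta]$. A variance is the minimum mean squared distance to a constant. Hence $\mathrm{Var}_{p[f_t]}(f'-f)$ is within a factor $e^{\beta}$ of $\mathrm{Var}_p(f'-f)$, and the claim follows. $\square$

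### B.2 Proof of Corollary 6

For $T<K$, the trivial bound $2T$ suffices. Otherwise, let $b=\sqrt{KT\log m}$. Each player follows Section 3.1 and tracks its regret over the rounds whose feedback has arrived. If this exceeds $b$, it switches permanently to $K$ interleaved copies of Hedge, each tuned for $\lceil T/K\rceil$ rounds (Weinberger and Ordentlich, 2002). Problem (3) remains well defined for arbitrary decoded vectors, so this rule can be run against any opponent.

Up to the switch, or up to round $T$ if there is none, the regret is at most $b+2K=O(b)$. After the switch, it increases by at most $K\cdot O(\sqrt{\lceil T/K\rceil\log m})=O(b)$. Thus it is always at most $Cb$ for an absolute constant $C\ge1$.

In self-play, run the unmodified dynamic with the same seeds, and let $R^*$ be the supremum over time of its larger individual regret. If $R^*\le b$, neither player switches, and both regrets are at most $R^*$. If $R^*>b$, both regrets are at most $Cb<CR^*$. Applying Theorem 3 to $R^*$ completes the proof. $\square$

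### B.3 Proof of Lemma 10

Apply the Gram–Schmidt process to the chosen vectors, discarding those in the span of earlier ones. This gives an equivalent list of observations along orthonormal vectors $w_1,w_2,\dots$, each determined by the preceding observations.

By induction, given the first $i-1$ observations, the component of $G-\theta$ orthogonal to $w_1,\dots,w_{i-1}$ is a standard Gaussian on that orthogonal complement. If the procedure continues, its next observation therefore has conditional law $\mathcal N(\langle w_i,\theta\rangle,1)$. The chain rule gives
$$\mathrm{KL}(Q_0\|Q_\theta)=\tfrac12\,\mathbb E_{Q_0}\sum_i\langle w_i,\theta\rangle^2=\tfrac12\,\mathbb E_{Q_0}\|\Pi_U\theta\|^2.\qquad\square$$

### B.4 Proof of Theorem 12

We adapt the construction of Tsuchiya (2026) to blocks. By duplicating actions and aggregating their probabilities, it suffices to treat $m_x=m_y=m$. Extend the dynamic beyond round $T$ arbitrarily. Let $n=\lfloor\log_4(m/K)\rfloor$, $u_0=\mathbf 1$, and $S_0=[m]$.

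For $k=1,\dots,n$, the feedback of earlier blocks determines the strategies of block $k$. Let $X_k\subseteq\mathbb R^m$ be the span of both players' strategies in the first $k$ blocks, so that $\dim X_k\le2kK$. Choose a vertex $u_k$ of the polytope
$$\{u\in[-1,1]^m:\ \mathrm{supp}(u)\subseteq S_{k-1},\ u\perp X_k\}.$$
At least $|S_{k-1}|-2kK$ coordinates of $u_k$ equal $\pm1$. After negating $u_k$ if necessary, the set $S_k=\{i:u_k(i)=1\}$ satisfies $|S_k|\ge(|S_{k-1}|-2kK)/2$. Compute the feedback of block $k$ from the matrix
$$A_k=\frac16\sum_{l=1}^k\big(u_lu_{l-1}^\top-u_{l-1}u_l^\top\big).$$

Set $A=A_n$. For $l>k$, both $u_l$ and $u_{l-1}$ are orthogonal to $X_k$. Later terms therefore leave earlier feedback unchanged, and the dynamic plays the same first $n$ blocks on the fixed matrix $A$.

For each action $i$, the sequence $(u_l(i))_{l}$ consists of ones, then at most one other value in $[-1,1]$, and then zeros. Its total variation is at most $3$. Each summand of $A$ can be written as $(u_l-u_{l-1})u_{l-1}^\top-u_{l-1}(u_l-u_{l-1})^\top$, so $A$ has entries in $[-1,1]$.

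By induction, $|S_k|\ge m2^{-k}-(2k-1)K$ for $k\ge1$. Since $m\ge4^nK$ and $2^n\ge2n$, there is an action $i^*\in S_n$. Row $i^*$ of $A$ is the nonnegative vector $(\mathbf 1-u_n)^\top/6$, and column $i^*$ is its negative. By (1),
$$\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\ge\frac16\sum_{t=1}^T\big(2-\langle u_n,x^t+y^t\rangle\big).$$
Every summand is nonnegative. Those with $t\le nK$ equal $2$, because $u_n\perp X_n$. The social regret is therefore at least $\frac13\min\{T,nK\}$. $\square$
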